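# A necessary and sufficient condition for strong consistency of local regression estimators under NOD errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yang's coauthors and later writers gave sufficient conditions for strong consistency of the weighted estimator in a fixed design regression model with NOD errors. We determine when strong consistency is possible at all for estimators that use only the observations in prescribed shrinking windows. When the errors form one sequence, the condition is that the windows contain subsets, of sizes tending to infinity, among which only $e^{o(k)}$ distinct sets have size $k$. If it holds, a truncated average over these subsets is strongly consistent for all uniformly integrable mean zero NOD errors. If it fails, no such estimator, linear or not, is strongly consistent, even for constant regression functions and i.i.d. Laplace errors. Both pointwise convergence and uniform convergence on compact sets are covered, and the corresponding condition for arrays of errors is also obtained.

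**AMS Mathematical Subject Classification:** 62G08; 62G20; 60F15.

**Keywords:** NOD sequence, almost sure convergence, lower bound, fractional cover, nearest neighbor weights

## 1 Introduction

Suppose that we observe

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_{ni}$ are known points of a set $A\subset\mathbb R^q$ and $g:A\to\mathbb R$ is unknown. We speak of the *sequence model* if $\varepsilon_{ni}=\varepsilon_i$ for one sequence $\{\varepsilon_i\}$. In the *array model*, the $n$th row has the law of $(\varepsilon_1,\dots,\varepsilon_n)$, and the joint law of the rows is arbitrary. The usual estimator of $g(x)$ is

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}. \tag{1.2}$$

Georgiev [1] studied its consistency for independent errors, and Liang and Jing [2] for negatively associated errors. Yang et al. [3] treated the following larger class, which goes back to Joag-Dev and Proschan [4].

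**Definition 1.1** *A sequence $\{X_i\}$ is negatively orthant dependent (NOD) if, for all $n$ and all real $y_1,\dots,y_n$,*

$$P(X_i>y_i,\ i\le n)\le\prod_{i\le n}P(X_i>y_i),\qquad P(X_i\le y_i,\ i\le n)\le\prod_{i\le n}P(X_i\le y_i).$$

Theorem 2.3 of [3] derives almost sure convergence of (1.2) from bounded second moments and conditions that include $\max_i|W_{ni}(x)|=O(n^{-1/2}\log^{-3/2}n)$. Shen [5] and He [6] obtained related results for widely orthant dependent errors. All these conditions are sufficient ones. Necessary conditions are known for particular estimators, for example from the law of Erdős and Rényi [7] for moving averages and from the work of Devroye [8] on nearest neighbor estimators with i.i.d. random design. We know of no necessary and sufficient condition covering arbitrary designs and arbitrary local estimators.

The difficulty is that the design in (1.1) is triangular. The indices of the points near $x$ can change arbitrarily with $n$, so the errors used at different stages overlap in an arbitrary pattern. The method of [3], an exponential inequality followed by the Borel–Cantelli lemma, takes no account of these overlaps. One might expect that well-chosen weights, or a nonlinear estimator, could exploit them.

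In this article we show that they can be exploited in only one way, by discarding observations so that the same subsets are used repeatedly. If any local estimator is strongly consistent under Laplace errors, then a plain average over suitable subsets is strongly consistent, and an exponential inequality with the Borel–Cantelli lemma proves it. After truncation, the same average works for all uniformly integrable mean zero NOD errors.

The lower bound uses Talagrand's integral and fractional covers [9]. Its main step, Lemma 3.3, turns arbitrary tests based on overlapping subsamples into a fractional cover. It combines a compression argument with the signed kernel method by which Li [10] settled the fractional form of Talagrand's discrete convexity problem; see also Fang and Wang [11]. Integral and fractional covers are now known to be equivalent up to a constant factor in their parameter $p$ [12]. We need $p\to1$, where such a factor cannot be lost, so we use the theorem of Bednorz and Latała [13] for the rounding.

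Below, $|T|$ is the cardinality of a set $T$, $I(\cdot)$ is an indicator, and $\xi_1,\xi_2,\dots$ are independent symmetric random signs. Section 2 states the results, Section 3 contains the lemmas, and Section 4 gives the proofs.

## 2 The main results

Fix a nonempty compact set $B\subset A$; a single point is allowed. Call $g$ *admissible* if it is continuous at every point of $B$. For each $n$ and $x\in B$, let a nonempty *window* $S_n(x)\subset\{1,\dots,n\}$ be given, with

$$\sup_{x\in B}\max_{i\in S_n(x)}\|x_{ni}-x\|\to0. \tag{2.1}$$

Finitely many values of $n$ may always be ignored. A *local estimator* has the form

$$\hat g_n(x)=\phi_{n,x}\big(Y_{ni},\,i\in S_n(x)\big),$$

where the $\phi_{n,x}$ are arbitrary Borel functions. An estimator is *strongly consistent* if $\sup_{x\in B}|\hat g_n(x)-g(x)|\to0$ outside a null set. For (1.2) we allow signed weights and a little weight outside the windows:

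$(W_1)$ $\sup_{x\in B}\big|\sum_iW_{ni}(x)-1\big|\to0$;

$(W_2)$ $\sup_{x\in B}\sum_{i\notin S_n(x)}|W_{ni}(x)|\to0$.

By *cores* we mean nonempty subsets $T_n(x)\subset S_n(x)$. Our condition is the following.

$(C)$ Cores can be chosen so that $\min_{x\in B}|T_n(x)|\to\infty$, and so that the number $N_k$ of **distinct** sets of size $k$ among all the $T_n(x)$ is finite and satisfies $\log(N_k+1)=o(k)$.

The requirement on $N_k$ is equivalent to $\sum_kN_kp^k<\infty$ for every $p\in(0,1)$. Given such cores, put

$$\rho_k=\frac{\log\big((k+1)^2(N_k+1)\big)}k,\qquad b_k=\rho_k^{-1/4},\qquad \psi_k(y)=\max\{-b_k,\min\{y,b_k\}\}.$$

With $T=T_n(x)$, define

$$\bar g_n(x)=\frac1{|T|}\sum_{i\in T}Y_{ni},\qquad \tilde g_n(x)=\frac1{|T|}\sum_{i\in T}\psi_{|T|}(Y_{ni}).$$

**Theorem 2.1** *In the sequence model, let $(C)$ hold, let $g$ be admissible, and let $\{\varepsilon_i\}$ be a mean zero NOD sequence.*

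*(a) If $\{\varepsilon_i\}$ is uniformly integrable, then $\tilde g_n$ is strongly consistent.*

*(b) If $\sup_iEe^{a|\varepsilon_i|}<\infty$ for some $a>0$, then $\bar g_n$ is strongly consistent.*

The converse is our main result.

**Theorem 2.2** *In the sequence model, suppose that $(C)$ fails and that the errors are i.i.d.*

*(a) Let $\varepsilon_1$ have a positive density on $\mathbb R$ whose logarithm is $K$-Lipschitz. Then there is $t>0$, depending only on the windows and $K$, with the following property. For every local estimator, at least one of the functions $g\equiv t$ and $g\equiv-t$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{x\in B}|\hat g_n(x)-g(x)|\ge t$$

*on an event of positive probability.*

*(b) Let $\varepsilon_1$ have any nondegenerate law. If the weights satisfy $(W_1)$ and $(W_2)$, then (1.2) is not strongly consistent for $g\equiv0$.*

Part (a) applies to the Laplace, logistic and Student laws.

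**Corollary 2.1** *In the sequence model, the following are equivalent.*

1. *Condition $(C)$ holds.*
2. *Some local estimator is strongly consistent for all admissible $g$ and all mean zero NOD sequences with $\sup_iE\varepsilon_i^2<\infty$.*
3. *Some local estimator is strongly consistent for all constant $g$ when the errors are i.i.d. with density $e^{-|y|}/2$.*
4. *For some nondegenerate i.i.d. errors and some weights satisfying $(W_1)$ and $(W_2)$, the estimator (1.2) is strongly consistent for $g\equiv0$.*

The next corollary concerns the design alone. It uses the localization condition $(H_4')$ of [3]:

$$\sup_{x\in B}\sum_i|W_{ni}(x)|\,I(\|x_{ni}-x\|>a)\to0\quad\text{for all }a>0. \tag{2.2}$$

**Corollary 2.2** *In the sequence model, the following are equivalent.*

1. *There are weights satisfying $(W_1)$ and (2.2) for which (1.2) is strongly consistent for all admissible $g$ and all uniformly bounded mean zero NOD sequences.*
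2. *For some $h_n\to0$, the windows $\{i:\|x_{ni}-x\|\le h_n\}$ are nonempty for large $n$ and satisfy $(C)$.*

For arrays, cores in different rows must be counted separately.

$(C')$ Cores can be chosen so that the number $N_k'$ of pairs $(n,T)$ with $T\in\{T_n(x):x\in B\}$ and $|T|=k$ is finite and satisfies $\log(N'_k+1)=o(k)$.

**Theorem 2.3** *Theorem 2.1 holds in the array model with $(C')$ and $N'_k$ in place of $(C)$ and $N_k$. If $(C')$ fails and all the $\varepsilon_{ni}$ are i.i.d., then both parts of Theorem 2.2 hold. For $B=\{x\}$, condition $(C')$ means that $\sum_np^{|S_n(x)|}<\infty$ for every $p\in(0,1)$.*

**Remark 2.1** The proof of [3, Theorem 2.3] applies Kronecker's lemma along the index $i$, so it concerns the sequence model. In the array model that statement fails. Take $g\equiv0$ and equal weights on the $k_n=\lfloor n^{5/8}\rfloor$ nearest neighbors, as in [3, Example 2.1]. Let all the $\varepsilon_{ni}$ be i.i.d. and symmetric, with $P(|\varepsilon_{ni}|>y)=y^{-5/2}$ for $y\ge1$. By Lévy's inequality,

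$$P(|g_n(x)|>1)\ge\tfrac12P\Big(\max_{i\le k_n}|\varepsilon_{ni}|>k_n\Big)\ge\tfrac14n^{-15/16}.$$

The rows are independent, so $|g_n(x)|>1$ infinitely often, almost surely. By Theorem 2.3, truncation restores consistency.

**Remark 2.2** We make no claim about convergence rates, or about estimators that use observations outside the windows other than as allowed by $(W_2)$. For normal errors our lower bound covers weighted estimators only.

**Example 2.1** Let $A=[0,1]$ and $x_{ni}=i/n$. Let $S_n(x)$ index the $k_n$ nearest neighbors of $x$, with ties going to the smaller index, where $k_n$ is nondecreasing and $k_n=o(n)$. If $B$ contains a point $x>0$, then

$$(C)\iff(C')\iff k_n/\log n\to\infty.$$

Indeed, row $n$ has at most $n$ distinct windows. If $k_n/\log n\to\infty$, then $\sum_nnp^{k_n}<\infty$ for all $p<1$, which gives $(C')$ and hence $(C)$.

Conversely, suppose that $k_n\le M\log n$ for infinitely many $n$. For $m\le n$ we have $S_m(x)\subset[mx-k_n,mx+k_n]$. Hence, for such $n$, the rows $n/2\le m\le n$ contain at least $cn/\log n$ disjoint windows of size at most $M\log n$. Their cores are distinct, so $\sum_kN_kp^k=\infty$ for $p=e^{-1/(2M)}$.

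Thus the order $n^{1/2}\log^{3/2}n$ that the weight condition of [3] imposes on $k_n$ can be lowered, after truncation, to any order above $\log n$. No local estimator can go further. For $B=\{0\}$ the windows are nested, and $(C)$ only requires $k_n\to\infty$.

**Example 2.2** Any sequence of nonempty finite subsets of $\mathbb N$ occurs as a sequence of windows at $B=\{0\}$. Repeat terms so that $S_n\subset\{1,\dots,n\}$ for large $n$, and put $x_{ni}=I(i\notin S_n)$.

Split the even positive integers into blocks $J_1,J_2,\dots$, where $J_m$ consists of $m$ disjoint pairs. At stage $m$, list all $2^m$ sets that take one element from each pair of $J_m$. A core of size $k$ lies in $2^{m-k}$ of these sets, so each stage contributes at least $1$ to $\sum_kN_k2^{-k}$. Therefore $(C)$ fails. An argument with disjoint windows would not detect this, since no three windows of one stage are pairwise disjoint.

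If the errors are i.i.d. uniform on $[-1,1]$, the midrange of the window is nevertheless strongly consistent. For each $\gamma>0$, almost surely every late block has a pair with both errors above $1-\gamma$ and a pair with both errors below $-1+\gamma$. So some assumption on the error law is needed in Theorem 2.2(a).

Now add the first $\lceil\sqrt m\rceil$ odd integers to every window of stage $m$. With these added sets as cores, $(C)$ holds. The average over the whole window is still inconsistent under Laplace errors: the largest average error at stage $m$ tends in probability to $E\max\{\varepsilon_1,\varepsilon_2\}>0$. So passing to cores is essential.

## 3 Some lemmas

Let $\mathcal F$ be a finite family of nonempty subsets of a finite set $J$, and let $0<p<1$. Following [9], define

$$c_p(\mathcal F)=\min_{\mathcal T}\sum_{T\in\mathcal T}p^{|T|},\qquad c_p^*(\mathcal F)=\min_\lambda\sum_{T\ne\emptyset}\lambda(T)p^{|T|}.$$

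The first minimum is over families $\mathcal T$ of nonempty sets such that each $S\in\mathcal F$ contains a member of $\mathcal T$. The second is over $\lambda\ge0$ such that $\sum_{\emptyset\ne T\subset S}\lambda(T)\ge1$ for each $S\in\mathcal F$. For a finite set $V\subset\mathbb R^J$, put

$$R(V)=E\max_{w\in V}|\langle w,\xi\rangle|.$$

**Lemma 3.1** (cf. Bozorgnia et al. [14]). *Nondecreasing functions of NOD variables are NOD. If $X_1,\dots,X_k$ are NOD, then $E\exp(s\sum_iX_i)\le\prod_iE\exp(sX_i)$ for all real $s$. Consequently, if also $|X_i|\le b$, Hoeffding's bound holds:*

$$P\Big(\Big|\sum_{i=1}^k(X_i-EX_i)\Big|\ge k\eta\Big)\le2\exp\{-k\eta^2/(2b^2)\}.$$

**Lemma 3.2** (cf. Bednorz and Latała [13], Talagrand [15]). *There is a universal constant $L\ge1$ with the following property. For every finite $V\subset\mathbb R^J$ there are sets $E_j\subset\mathbb R^J$, with $E_0=\{0\}$ and $1\le|E_j|\le2^{2^j}$, such that each $w\in V$ has a vector $v$ satisfying*

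$$\|w-v\|_1\le LR(V),\qquad\sum_{j\ge0}2^{j/2}d(v,E_j)\le LR(V),$$

*where $d$ is Euclidean distance.*

To obtain this form, apply [13, Theorem 1.1] to $V\cup\{0\}$. It gives $V\cup\{0\}\subset V_1+V_2$, where the $\ell^1$ radius of $V_1$ and the Gaussian width of $V_2$ are at most a constant times $R(V)$. Translate the two sets so that $0\in V_2$, and apply the majorizing measure theorem [15] to $V_2$.

The next lemma is the key to the lower bound. Its first step is the reduction to randomized response used by Kairouz et al. [16]. The second is a compression of the kind used by Kleitman [17]. The third adapts Li's argument [10] to two different marginals.

**Lemma 3.3** *Let $\mu_0,\mu_1$ be probability measures on $\mathbb R$ with $p\mu_0\le\mu_1\le\mu_0/p$. Let $D_0,D_1\subset\mathbb R^J$ be Borel sets with $\mu_0^J(D_0)\ge1-\delta$ and $\mu_1^J(D_1)\ge1-\delta$, where $\delta<1/2$. Suppose that, for each $S\in\mathcal F$, no point of $D_0$ agrees on $S$ with a point of $D_1$. Then*

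$$c_p^*(\mathcal F)\le\frac\delta{1-\delta}.$$

**Proof.** *Step 1: reduction to bits.* Put $a=1/(1+p)>1/2$. The probability measures

$$\kappa_0=\frac{\mu_0-p\mu_1}{1-p},\qquad\kappa_1=\frac{\mu_1-p\mu_0}{1-p}$$

satisfy $\mu_0=a\kappa_0+(1-a)\kappa_1$ and $\mu_1=(1-a)\kappa_0+a\kappa_1$. Let $P_0$ and $P_1$ be the product measures on $\{0,1\}^J$ under which each bit equals $1$ with probability $1-a$ and $a$, respectively. Take independent variables $U_{i,0}\sim\kappa_0$ and $U_{i,1}\sim\kappa_1$, $i\in J$, and set

$$G_r=\{z\in\{0,1\}^J:(U_{i,z_i})_{i\in J}\in D_r\},\qquad r=0,1.$$

Then $E\,P_r(G_r)=\mu_r^J(D_r)$, so we can fix values of the $U_{i,r}$ for which

$$P_0(G_0)+P_1(G_1)\ge2-2\delta. \tag{3.1}$$

The sets $G_0,G_1$ are *separated*: no point of $G_0$ agrees with a point of $G_1$ on any $S\in\mathcal F$.

*Step 2: compression.* Fix $i\in J$, and call two points that differ only in coordinate $i$ a line. On each line meeting $G_0$ in exactly one point, replace that point by the lower point of the line. On each line meeting $G_1$ in exactly one point, replace it by the upper point. Since $a>1/2$, (3.1) is preserved.

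Separation is preserved too. Suppose that $z$ in the new $G_0$ and $z'$ in the new $G_1$ agree on some $S\in\mathcal F$. Their lines meet the old $G_0$ and the old $G_1$, respectively.

- If $i\notin S$, any such old points agree on $S$.
- If $i\in S$ and $z_i=z_i'=1$, the whole line through $z$ lies in the old $G_0$. One of its two points agrees on $S$ with a point of the old $G_1$.
- If $i\in S$ and $z_i=z'_i=0$, the same argument applies with the two sets exchanged.

Each case contradicts separation of the old sets.

Every compression that changes a set increases $\sum_{z\in G_1}\|z\|_1-\sum_{z\in G_0}\|z\|_1$. After finitely many compressions, therefore, $G_0$ is decreasing and $G_1$ is increasing. Then

$$\text{there are no }z\in G_0,\ z'\in G_1,\ S\in\mathcal F\text{ with }z_i\ge z'_i\text{ for all }i\in S, \tag{3.2}$$

because lowering $z$ to $z'$ on $S$ would contradict separation. Write $\alpha=P_0(G_0)$ and $\beta=P_1(G_1)$. Both are positive by (3.1).

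*Step 3: a signed coupling.* Define a signed measure on $\{0,1\}^2$ by

$$\nu(0,0)=\nu(1,1)=a,\qquad\nu(1,0)=1-2a,\qquad\nu(0,1)=0.$$

Its marginals are the one-bit laws of $P_0$ and $P_1$. With $\sigma^2=a(1-a)$, the functions

$$\chi_T(z)=\prod_{i\in T}\frac{z_i-(1-a)}\sigma,\qquad\chi'_T(z)=\prod_{i\in T}\frac{z_i-a}\sigma,\qquad T\subset J,$$

form orthonormal bases of $L^2(P_0)$ and $L^2(P_1)$. Expand the indicators of $G_0$ and $G_1$ as $\sum_Tf_T\chi_T$ and $\sum_Tf'_T\chi'_T$. Then $f_\emptyset=\alpha$ and $f'_\emptyset=\beta$.

For $S\in\mathcal F$, let $\nu_S$ be the product signed measure whose factor is $\nu$ for $i\in S$, and the product of the two marginals of $\nu$ for $i\notin S$. Since

$$\frac{\nu(1,1)-a(1-a)}{\sigma^2}=\frac a{1-a}=\frac1p,$$

the integral $\int\chi_T(z)\chi'_{T'}(z')\,d\nu_S$ equals $p^{-|T|}$ if $T=T'\subset S$, and vanishes otherwise. By (3.2) and $\nu(0,1)=0$, we get

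$$0=\nu_S(G_0\times G_1)=\alpha\beta+\sum_{\emptyset\ne T\subset S}p^{-|T|}f_Tf'_T.$$

Thus $\lambda(T)=p^{-|T|}|f_Tf_T'|/(\alpha\beta)$ is feasible in the definition of $c_p^*$. The Cauchy–Schwarz inequality and Parseval's identity give

$$c_p^*(\mathcal F)^2\le\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$

Put $y=(1-\alpha)(1-\beta)$. By (3.1), $y\le\delta^2$ and $\alpha\beta\ge1-2\delta+y$. Hence the right side is at most $\delta^2/(1-\delta)^2$. ∎

**Lemma 3.4** *Let $\eta>0$ and $p=e^{-\eta^2/2}$. There are probability vectors $w_S$, $S\in\mathcal F$, with $w_S$ supported on $S$, such that $R(\{w_S\})\le\eta+2c_p^*(\mathcal F)$.*

**Proof.** Take an optimal $\lambda$. Put $\Lambda_S=\sum_{\emptyset\ne T\subset S}\lambda(T)\ge1$ and

$$w_S=\frac1{\Lambda_S}\sum_{\emptyset\ne T\subset S}\lambda(T)\frac{\mathbf 1_T}{|T|}.$$

The averages $\bar\xi_T=|T|^{-1}\sum_{i\in T}\xi_i$ are bounded by $1$, so

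$$\max_{S\in\mathcal F}|\langle w_S,\xi\rangle|\le\eta+\sum_{T\ne\emptyset}\lambda(T)I(|\bar\xi_T|>\eta).$$

Take expectations and use $P(|\bar\xi_T|>\eta)\le2p^{|T|}$. ∎

The idea of extracting covers from chaining is due to Talagrand [9]; see also [18, Appendix A]. We need a version for $p$ close to $1$ and for signed weights.

**Lemma 3.5** *For every $p\in(0,1)$ and $\delta>0$ there is $\eta\in(0,1)$, independent of $J$ and $\mathcal F$, with the following property. If vectors $w_S\in\mathbb R^J$, $S\in\mathcal F$, satisfy*

$$\|w_S\|_1\ge\tfrac12,\qquad\sum_{i\notin S}|w_{S,i}|\le\eta,\qquad R(\{w_S\})\le\eta,$$

*then $c_p(\mathcal F)\le\delta$.*

**Proof.** Choose an integer $m\ge4$ such that $\theta:=4m^2p^{m-3}\le\frac12\min\{1,\delta\}$, and put $\eta=1/(32mL)$. Apply Lemma 3.2 to $\{w_S\}$. Fix $S$, let $v$ be the vector associated with $w_S$, and write $d_j=d(v,E_j)$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the numbers $|v_i|$, $i\in S$, and let $\beta_1\ge\beta_2\ge\cdots$ be the numbers $|v_i|$, $i\notin S$. Continue both lists by zeros. Then

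$$\sum_k\alpha_k\ge\tfrac12-2L\eta,\qquad\sum_k\beta_k\le2L\eta,\qquad\alpha_1\le\|v\|_2=d_0\le L\eta.$$

By monotonicity,

$$m\sum_{j\ge0}2^j\alpha_{m2^j}\ge\sum_{k\ge m}\alpha_k\ge\tfrac12-(m+2)L\eta>\tfrac14.$$

On the other hand,

$$\sum_{j\ge0}2^j\big(\beta_{2^j}+2\cdot2^{-j/2}d_j\big)\le2\sum_k\beta_k+2L\eta\le6L\eta<\frac1{4m}.$$

So there is $j$ such that, with $s=2^j$ and $\tau=d_j/\sqrt s$,

$$\alpha_{ms}>\beta_s+2\tau. \tag{3.3}$$

Choose $u\in E_j$ with $\|v-u\|_2=d_j$. The set $H=\{i:|v_i-u_i|>\tau\}$ has at most $s$ elements. By (3.3), at least $(m-1)s$ indices satisfy $|u_i|>\beta_s+\tau$. Let $U$ consist of the $(m-1)s$ indices with the largest $|u_i|$, ties being broken by a fixed order on $J$. The set $U$ depends only on $j$ and $u$.

Every $i\in U\setminus H$ has $|v_i|>\beta_s$, and fewer than $s$ indices outside $S$ have this property. Hence $|U\setminus S|\le2s$. So $S$ contains a subset of $U$ of size exactly $(m-3)s$.

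For a given $j$, the number of subsets that can arise in this way, over all $S\in\mathcal F$, is at most

$$|E_j|\binom{(m-1)s}{2s}\le2^s\Big(\frac{em}2\Big)^{2s}\le(4m^2)^s.$$

Therefore $c_p(\mathcal F)\le\sum_{j\ge0}\theta^{2^j}\le2\theta\le\delta$. ∎

The following comparison is standard. The contraction principle and Kahane's inequality can be found in [19, Chapter 4].

**Lemma 3.6** *Let the $\varepsilon_i$ be i.i.d. and nondegenerate. There is $\gamma>0$, depending only on their law, such that for all finite $J$ and all finite nonempty $V\subset\mathbb R^J$,*

$$P\Big(\max_{w\in V}|\langle w,\varepsilon\rangle|\ge\gamma R(V)\Big)\ge\gamma.$$

**Proof.** Write $\|y\|_V=\max_{w\in V}|\langle w,y\rangle|$ and $R=R(V)$. We may assume $R>0$. Let $\zeta=\varepsilon-\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Then $\zeta$ has the law of $(\xi_i|\zeta_i|)_i$, with $\xi$ independent of $\zeta$. Choose $a>0$ such that $\pi:=P(|\zeta_i|\ge a)>0$, and set

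$$G=E_\xi\big\|(\xi_iI(|\zeta_i|\ge a))_i\big\|_V.$$

The contraction principle gives $G\le R$ and $E_\xi\|(\xi_i|\zeta_i|)_i\|_V\ge aG$. Jensen's inequality gives $EG\ge\pi R$. Hence $P(G\ge\pi R/2)\ge\pi/2$.

By the Kahane and Paley–Zygmund inequalities, a seminorm of a Rademacher sum is at least half its mean with probability at least a universal $c>0$. Applying this conditionally on $\zeta$ gives $P(\|\zeta\|_V\ge a\pi R/4)\ge c\pi/2$. It follows that $P(\|\varepsilon\|_V\ge a\pi R/8)\ge c\pi/4$. ∎

Finally, let $\mathcal F_n=\{S_n(x):x\in B\}$. This is a finite family.

**Lemma 3.7** *If $(C)$ fails, then there are $p\in(0,1)$ and $\delta>0$ such that, for every $N$, some finite $\mathcal F\subset\bigcup_{n\ge N}\mathcal F_n$ has $c_p(\mathcal F)>\delta$.*

**Proof.** Suppose not, and let $p_j=j/(j+1)$. There are integers $M_1<M_2<\cdots$ such that every finite subfamily of $\bigcup_{n\ge M_j}\mathcal F_n$ has $c_{p_j}\le2^{-j}$. Let $\mathcal T_j$ be an optimal cover of the finite family $\bigcup_{M_j\le n<M_{j+1}}\mathcal F_n$ at parameter $p_j$, and choose the cores in these rows from $\mathcal T_j$.

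Since $p_j\ge1/2$, each member of $\mathcal T_j$ has at least $j$ elements. Also, for fixed $p<1$, we have $\sum_{T\in\mathcal T_j}p^{|T|}\le2^{-j}$ for all large $j$. Each $\mathcal T_j$ is finite, so $\sum_kN_kp^k<\infty$. Thus $(C)$ holds, a contradiction. ∎

## 4 Proofs of the main results

**Proof of Theorem 2.1:** Since $B$ is compact and $g$ is admissible, $g$ is bounded on $B$. For the same reason, (2.1) gives

$$\omega_n:=\sup_{x\in B}\max_{i\in S_n(x)}|g(x_{ni})-g(x)|\to0.$$

Let $\mathcal T$ be the family of distinct cores.

(a) For $T\in\mathcal T$ with $|T|=k$ and for real $\theta$, put

$$\Delta_T(\theta)=\frac1k\sum_{i\in T}\psi_k(\theta+\varepsilon_i)-\theta.$$

Since $\rho_k\to0$, we have $b_k\to\infty$. By uniform integrability, for fixed $\theta$,

$$|E\Delta_T(\theta)|\le\sup_iE\big[|\theta+\varepsilon_i|\,I(|\theta+\varepsilon_i|>b_k)\big]\to0\qquad(k\to\infty).$$

By Lemma 3.1, for each $\eta>0$,

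$$\sum_{T\in\mathcal T}P\big(|\Delta_T(\theta)-E\Delta_T(\theta)|\ge\eta\big)\le2\sum_kN_k\exp\{-\eta^2k\rho_k^{1/2}/2\}. \tag{4.1}$$

For large $k$ we have $\eta^2\rho_k^{1/2}/2\ge\rho_k$, so the $k$th term of the last series is at most $(k+1)^{-2}$.

By the Borel–Cantelli lemma, almost surely $\Delta_T(\theta)\to0$ as $|T|\to\infty$ in $\mathcal T$, for every rational $\theta$. Each $\Delta_T$ is $1$-Lipschitz, so the convergence is uniform on bounded intervals. The result now follows from $\min_x|T_n(x)|\to\infty$ and

$$|\tilde g_n(x)-g(x)|\le|\Delta_{T_n(x)}(g(x))|+\omega_n.$$

(b) The assumptions give $Ee^{s\varepsilon_i}\le e^{Cs^2}$ for $|s|\le a/2$, uniformly in $i$. By Lemma 3.1 and Markov's inequality, for each $\eta>0$ there is $c>0$ such that

$$P\Big(\Big|\sum_{i\in T}\varepsilon_i\Big|\ge\eta|T|\Big)\le2e^{-c|T|}.$$

These bounds are summable over $\mathcal T$ by $(C)$, and we conclude as in (a). ∎

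**Proof of Theorem 2.2:** Take $p$ and $\delta$ from Lemma 3.7, and then take $\eta$ from Lemma 3.5. For every $n$ and $S\in\mathcal F_n$, fix a point $x(n,S)\in B$ whose window in row $n$ is $S$. Only these countably many points will be used.

(a) Put $t=\eta^2/(16K)$ and $p'=e^{-2Kt}=e^{-\eta^2/8}$. The laws $\mu_0$ of $\varepsilon_1-t$ and $\mu_1$ of $\varepsilon_1+t$ satisfy $p'\mu_0\le\mu_1\le\mu_0/p'$. Given a local estimator, let

$$Z_n=\max_{S\in\mathcal F_n}\big|\hat g_n(x(n,S))-g(x(n,S))\big|.$$

Suppose that $\limsup_nZ_n<t$ almost surely, both for $g\equiv-t$ and for $g\equiv t$. Then there is $N$ such that, in both cases,

$$P(Z_n<t\text{ for all }n\ge N)\ge1-\eta/8. \tag{4.2}$$

Choose a finite $\mathcal F\subset\bigcup_{n\ge N}\mathcal F_n$ with $c_p(\mathcal F)>\delta$, and let $J$ be the union of its members. For each $S\in\mathcal F$ choose $n\ge N$ with $S\in\mathcal F_n$, and write $\phi_S=\phi_{n,x(n,S)}$. Define

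$$D_0=\{y\in\mathbb R^J:\phi_S(y_i,\,i\in S)<0\text{ for all }S\in\mathcal F\},$$

$$D_1=\{y\in\mathbb R^J:\phi_S(y_i,\,i\in S)>0\text{ for all }S\in\mathcal F\}.$$

No point of $D_0$ agrees with a point of $D_1$ on a member of $\mathcal F$. By (4.2), $\mu_r^J(D_r)\ge1-\eta/8$ for $r=0,1$. Lemma 3.3 therefore gives $c^*_{p'}(\mathcal F)\le\eta/4$.

By Lemma 3.4, applied with $\eta/2$, there are probability vectors $w_S$ supported on $S$ with $R(\{w_S\})\le\eta$. Lemma 3.5 now gives $c_p(\mathcal F)\le\delta$, a contradiction. Hence $P(\limsup_nZ_n\ge t)>0$ for one of the two functions, which proves (a).

(b) Suppose that (1.2) is strongly consistent for $g\equiv0$. Put $w_{n,S}=(W_{ni}(x(n,S)))_{i\le n}$, continued by zeros, and take $\gamma$ from Lemma 3.6. By $(W_1)$, $(W_2)$ and almost sure convergence, there is $N$ such that

$$\|w_{n,S}\|_1\ge\tfrac12,\qquad\sum_{i\notin S}|w_{n,S,i}|\le\eta\qquad(n\ge N,\ S\in\mathcal F_n),$$

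and

$$P\Big(\sup_{n\ge N}\max_{S\in\mathcal F_n}|\langle w_{n,S},\varepsilon\rangle|\ge\gamma\eta\Big)<\gamma. \tag{4.3}$$

Choose a finite $\mathcal F\subset\bigcup_{n\ge N}\mathcal F_n$ with $c_p(\mathcal F)>\delta$. For each $S\in\mathcal F$, let $w_S$ be one of the vectors $w_{n,S}$ with $n\ge N$. Take $J$ to contain all indices in the rows used. Lemma 3.6 and (4.3) give $R(\{w_S\})<\eta$. Lemma 3.5 again yields the contradiction $c_p(\mathcal F)\le\delta$. ∎

**Proof of Corollary 2.1:** Bounded second moments imply uniform integrability, so 1 implies 2 by Theorem 2.1(a). Clearly 2 implies 3, and 3 implies 1 by Theorem 2.2(a). Theorem 2.1(b), applied to random signs, shows that 1 implies 4. Theorem 2.2(b) shows that 4 implies 1. ∎

**Proof of Corollary 2.2:** If 2 holds, the weights of $\bar g_n$ satisfy $(W_1)$ and (2.2), and Theorem 2.1(b) gives 1.

If 1 holds, then (2.2) remains true when $a$ is replaced by a sufficiently slowly decreasing sequence $h_n\to0$. The corresponding windows satisfy $(W_2)$, and by $(W_1)$ they are nonempty for large $n$. Theorem 2.2(b), applied to random signs, shows that they satisfy $(C)$. ∎

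**Proof of Theorem 2.3:** Index the errors by the pairs $(n,i)$, and replace $S_n(x)$ by $\{n\}\times S_n(x)$. Condition $(C)$ for these windows is exactly $(C')$.

The proof of Theorem 2.1 uses only the joint law of the errors within each core, and each core now lies in one row. That proof therefore applies whatever the joint law of the rows. If all the $\varepsilon_{ni}$ are i.i.d., the proofs of Lemma 3.7 and Theorem 2.2 apply without change to the new index set.

Finally, for $B=\{x\}$ we have $\sum_kN'_kp^k=\sum_np^{|T_n(x)|}$. This sum is smallest when $T_n(x)=S_n(x)$, which gives the last assertion. ∎
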